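# The Sum-Rate Cost of Blind Spatial Signature Estimation via Open- and Closed-Loop User Power Loading

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how much sum rate must be given up to estimate the spatial signatures of $M$ users at $K\ge2$ antennas by time-varying power loading. The symbols are Gaussian and are not decoded, the channel is constant, the loading depth is fixed below 100%, and the target error $\epsilon$ tends to zero. For Rayleigh signatures and $M\ge(K+1)^2$, the best loading fixed in advance loses on the order of $M/\epsilon^2$ nats. With ideal power control feedback, the optimal loss is of order $1/\epsilon^2$, with constants independent of $M$. The gain is exponential for the $d=M(2K-1)-2K^2+1$ parameters that describe the signatures up to a common change of basis. For any signature density with a finite fourth moment and any failure probability $0<\eta<1/2$, their optimal closed-loop cost is asymptotic to $(1-\eta)d\log(1/\epsilon)$ if $M\ge(K+1)^2$. It is of order $1/\epsilon^2$ if $K<M<(K+1)^2$ or if there is no feedback.**

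***Index Terms*—Blind spatial signature estimation, Khatri–Rao product, power control, sum rate.**

## I. INTRODUCTION

A base station with an antenna array needs the spatial signatures of its users. Measuring them with pilots takes resources from the data [1]. Rong, Vorobyov, Gershman, and Sidiropoulos [2] proposed to vary the user powers slightly instead, and to recover the signatures from the resulting covariance matrices by parallel factor (PARAFAC) analysis. Every symbol then carries data. The method still has a cost, because the sum rate is a concave function of the powers. This cost is not quantified in [2].

Separation of sources with varying powers has been studied through likelihood methods [3], uniqueness conditions stronger than Kruskal's [4], and minimax sample complexity [5]. These works take the power profiles as given. In our model, no improvement of the estimator or of a prescribed profile can bring the cost of accuracy $\epsilon$ below order $\epsilon^{-2}$.

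Another approach uses recovered data as pilots [6]. It requires decoding before the channel is accurately known, and we do not consider it.

In this paper, the base station chooses the powers from its past observations. With more than $K^2$ users, some power variations cancel at the array and cost nothing. We show that searching for these variations identifies most of the channel, provided that $M\ge(K+1)^2$. The table gives the least total loss, in nats, as $\epsilon\to0$ under the assumptions of Section II. The *relative signatures* are the coordinates of the signatures in the basis formed by the first $K$ of them.

| Quantity estimated | Open loop | Closed loop |
|---|---|---|
| Relative signatures, $K<M<(K+1)^2$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |
| Relative signatures, $M\ge(K+1)^2$ | $\Theta(\epsilon^{-2})$ | $(1-\eta+o(1))\,d\log(1/\epsilon)$ |
| Complete Rayleigh signatures, $M\ge(K+1)^2$ | $\Theta(M\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |

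In the last row, the constants do not depend on $M$, although the range of $\epsilon$ may.

Several of the ideas used here come from other problems. Noam and Goldsmith [7] learn the null space of a channel matrix adaptively, whereas our null space is that of its Khatri–Rao square. The logarithmic cost of stochastic root finding is due to Lai and Robbins [8], and the exponential gain resembles that of Schalkwijk–Kailath coding [9]. Our logarithmic converse is in the spirit of Rissanen's bound [10]. Lower bounds built on perturbations that an optimal input cannot reveal occur in adaptive control [11]. Finally, our identifiability theorem is an interpolation statement for rank-one matrices, of the type studied for other varieties in [12] and [13]. To our knowledge, the threshold and the optimal costs above are new.

Sections II and III give the model and an identity for the rate loss. Section IV derives the threshold. The estimators are constructed in Section V, and matching lower bounds are proved in Section VI. Section VII concludes the paper.

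## II. DATA MODEL

Let $K\ge2$ and $M>K$. The snapshots are

$$\mathbf y(n)=\mathbf A\big(\mathbf I+\operatorname{diag}\mathbf u(n)\big)^{1/2}\mathbf s(n)+\mathbf v(n),\qquad n=1,\dots,N, \tag{1}$$

where $\mathbf s(n)\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, $\mathbf v(n)\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$, and $\mathbf A=[\mathbf a_1,\dots,\mathbf a_M]\in\mathbb C^{K\times M}$ are all independent. The noise power $\sigma^2>0$ is known. We assume that $\mathbf A$ has a density and that $\mathrm E\|\mathbf A\|^4<\infty$. It is called *Rayleigh* if its entries are independent $\mathcal{CN}(0,1)$ variables. Unmarked norms are Euclidean or Frobenius norms, and logarithms are natural.

A *scheme* consists of a block length $N$, a loading rule, and an estimator. The rule selects $\mathbf u(n)\in\mathbb R^M$ from the earlier snapshots and an independent random seed $\omega$. For a fixed depth $0<\kappa<1$, it must satisfy

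$$|u_m(n)|\le\kappa,\qquad \mathrm E\Big\{\sum_n\mathbf u(n)\,\Big|\,\mathbf A\Big\}=\mathbf 0 . \tag{2}$$

Thus, the average powers are unchanged. The users apply $\mathbf u(n)$ exactly and synchronously. A scheme is *open loop* if $\mathbf u(n)$ depends only on $\omega$, as in the pseudorandom loading of [2]. The estimator is any function of $\omega$ and the snapshots $\mathbf Y$. Our lower bounds therefore also cover receivers that do not know the powers.

The phases of the columns of $\mathbf A$ are unobservable. The *complete signatures* are accordingly represented by the Khatri–Rao operator

$$\boldsymbol\Phi_{\mathbf A}\mathbf u=\sum_{m=1}^M u_m\mathbf a_m\mathbf a_m^H, \tag{3}$$

which maps $\mathbb R^M$ into the $K^2$-dimensional real space of Hermitian matrices. The covariance of the $n$th snapshot, given $\mathbf A$ and the past, is

$$\mathbf R(n)=\mathbf R+\boldsymbol\Phi_{\mathbf A}\mathbf u(n),\qquad \mathbf R=\mathbf A\mathbf A^H+\sigma^2\mathbf I .$$

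To define the relative signatures, write $\mathbf A=\mathbf A_1[\mathbf I,\mathbf C]$ with $\mathbf A_1$ square. We discard the null set on which $\mathbf A_1$ is singular or the first row or column of $\mathbf C$ contains a zero. Changing the column phases of $\mathbf A$ multiplies $\mathbf C$ on both sides by diagonal unitary matrices. Exactly one of the resulting matrices has a positive first row and first column. Let $\boldsymbol\theta(\mathbf A)$ list its

$$d=2K(M-K)-(M-1)=M(2K-1)-2K^2+1 \tag{4}$$

real parameters. Two matrices have the same $\boldsymbol\theta$ exactly when $\mathbf A'=\mathbf G\mathbf A\mathbf D$, with $\mathbf G$ invertible and $\mathbf D$ diagonal and unitary.

For fixed $\mathbf C$, varying $\mathbf A_1$ moves $\mathbf R$ in every Hermitian direction. Hence, $\mathbf A\mapsto(\mathbf R,\boldsymbol\theta)$ has a surjective differential, and $(\mathbf R,\boldsymbol\theta)$ has a density.

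Fix $0<\eta<1/2$. A scheme is *$\epsilon$-accurate* for the relative or the complete signatures if, respectively,

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta(\mathbf A)\|\le\epsilon\qquad\text{or}\qquad \frac1M\|\hat{\boldsymbol\Phi}-\boldsymbol\Phi_{\mathbf A}\|^2\le\epsilon^2 \tag{5}$$

holds with probability at least $1-\eta$. The second expression is the squared error in $\mathbf a_m\mathbf a_m^H$, averaged over the users.

## III. RATE LOSS MODEL

Given $\mathbf A$ and $\omega$, the mutual information between the symbols and the snapshots is $\sum_n\mathrm E\log\det(\mathbf R(n)/\sigma^2)$. Without loading, it equals $N\log\det(\mathbf R/\sigma^2)$, the usual sum capacity of the block. The *loss* is the difference

$$L(\mathbf A)=\sum_n\mathrm E\{\log\det\mathbf R-\log\det\mathbf R(n)\mid\mathbf A\},\qquad L=\mathrm E\,L(\mathbf A). \tag{6}$$

This is a total over the block, and $N$ may be arbitrarily large.

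Put $\|\mathbf X\|_{\mathbf R}=\|\mathbf R^{-1/2}\mathbf X\mathbf R^{-1/2}\|$. For an operator such as $\boldsymbol\Phi_{\mathbf A}$, the squared norm is summed over its $M$ columns. Let $D(\cdot\|\cdot)$ denote relative entropy, with covariance matrices standing for zero-mean circular Gaussian laws. Then

$$D(\mathbf R_1\|\mathbf R_2)=\sum_i\big(x_i-\log(1+x_i)\big),$$

where the $1+x_i$ are the eigenvalues of $\mathbf R_2^{-1}\mathbf R_1$. Consequently, if $\mathbf R_1$ and $\mathbf R_2$ lie between $(1-\kappa)\mathbf R$ and $(1+\kappa)\mathbf R$, as every $\mathbf R(n)$ does, then

$$c_1\|\mathbf R_1-\mathbf R_2\|_{\mathbf R}^2\le D(\mathbf R_1\|\mathbf R_2)\le c_2\|\mathbf R_1-\mathbf R_2\|_{\mathbf R}^2, \tag{7}$$

where $c_1,c_2>0$ depend only on $\kappa$. Below, $c$ is a positive constant that may change from line to line.

*Lemma 1:* Let $P_{\mathbf A}$ be the law of $(\omega,\mathbf Y)$ given $\mathbf A$. Let $Q_{\mathbf R}$ be its law when the snapshots are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors, independent of $\omega$. Then

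$$L(\mathbf A)=\sum_n\mathrm E\{D(\mathbf R(n)\|\mathbf R)\mid\mathbf A\}=D(P_{\mathbf A}\|Q_{\mathbf R}). \tag{8}$$

If $\mathbf A'$ has the same $\mathbf R$ as $\mathbf A$, then

$$D(P_{\mathbf A}\|P_{\mathbf A'})\le c_2\sum_n\mathrm E\{\|(\boldsymbol\Phi_{\mathbf A'}-\boldsymbol\Phi_{\mathbf A})\mathbf u(n)\|_{\mathbf R}^2\mid\mathbf A\}. \tag{9}$$

*Proof:* The summands in (6) and (8) differ by the expectations of $\operatorname{tr}(\mathbf R^{-1}\boldsymbol\Phi_{\mathbf A}\mathbf u(n))$, which sum to zero by (2). The loading is the same function of the past under every channel. The chain rule for relative entropy and (7) give the remaining claims. ∎

We call $D(\mathbf R(n)\|\mathbf R)$ the *cost* of a snapshot. It vanishes exactly when $\mathbf u(n)\in\ker\boldsymbol\Phi_{\mathbf A}$.

## IV. NULL-SPACE IDENTIFIABILITY

We now ask what the set of costless loadings reveals about $\mathbf A$. Since

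$$\boldsymbol\Phi_{\mathbf{GAD}}\mathbf u=\mathbf G(\boldsymbol\Phi_{\mathbf A}\mathbf u)\mathbf G^H,$$

the null space depends only on $\boldsymbol\theta$. Let $\boldsymbol\Pi(\boldsymbol\theta)$ be the orthogonal projector onto it.

The matrices $\mathbf a\mathbf a^H$ span the Hermitian matrices, so $\boldsymbol\Phi_{\mathbf A}$ has rank $\min(M,K^2)$ almost everywhere. We work on this open set, where $\boldsymbol\Pi$ is a smooth rational function. Call $\boldsymbol\theta$, and any corresponding $\mathbf A$, *regular* if the differential $\mathrm d\boldsymbol\Pi$ is injective there. Near a regular point, the null space determines the relative signatures.

*Theorem 1:* If $M\ge(K+1)^2$, almost every $\mathbf A$ is regular. If $K<M<(K+1)^2$, no $\mathbf A$ is regular.

*Proof:* If $M\le K^2$, then $\boldsymbol\Pi=\mathbf 0$, while $d>0$. If $M>K^2$, the null space ranges over a Grassmannian of dimension $K^2(M-K^2)$, and

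$$d-K^2(M-K^2)=(K-1)^2\big((K+1)^2-M\big). \tag{10}$$

This proves the second statement.

Now let $M\ge(K+1)^2$. For pairs of nonzero vectors $(\mathbf a_m,\mathbf b_m)$, consider the following equations for a linear map $T$ on $\mathbb C^{K\times K}$:

$$\mathbf p^TT(\mathbf a_m\mathbf b_m^T)\mathbf q=0\quad\text{whenever}\quad\mathbf p^T\mathbf a_m=\mathbf q^T\mathbf b_m=0,\qquad m=1,\dots,M. \tag{11}$$

The maps $T(\mathbf X)=\mathbf G_1\mathbf X+\mathbf X\mathbf G_2$ are solutions and form a space of dimension $2K^2-1$. We first find pairs for which there are no others.

Maps $T$ correspond bijectively to bilinear forms $\beta$ on $\mathbb C^{K\times K}$ through

$$\beta(\mathbf a\mathbf p^T,\mathbf b\mathbf q^T)=\mathbf p^TT(\mathbf a\mathbf b^T)\mathbf q .$$

Let $\mathbf f_1,\dots,\mathbf f_{K+1}$ be the coordinate vectors and their sum. The matrices $\mathbf f_i\mathbf p^T$ with $\mathbf p^T\mathbf f_i=0$ span all traceless matrices. Indeed, a matrix that annihilates them under the trace pairing has every $\mathbf f_i$ as an eigenvector and is therefore scalar.

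Let the pairs include all $(K+1)^2$ pairs $(\mathbf f_i,\mathbf f_k)$. Then (11) forces $\beta$ to vanish whenever both of its arguments are traceless. These are $(K^2-1)^2$ independent conditions, and they leave dimension $K^4-(K^2-1)^2=2K^2-1$, as required.

The vectors $a_k\mathbf e_l-a_l\mathbf e_k$ span the annihilator of $\mathbf a$, so (11) can be written with coefficients polynomial in the pairs. We have shown that some minor of order $(K^2-1)^2$ is a nonzero polynomial. It remains nonzero after the substitution $\mathbf b_m=\mathbf a_m^*$, because $(\mathbf a_m,\mathbf a_m^*)$ is an invertible linear function of $(\operatorname{Re}\mathbf a_m,\operatorname{Im}\mathbf a_m)$. Thus, for almost every $\mathbf A$, the system with $\mathbf b_m=\mathbf a_m^*$ has only the solutions listed above.

Take such an $\mathbf A$ and a perturbation $\dot{\mathbf A}$ with $\dot{\boldsymbol\Pi}=\mathbf 0$. Differentiating $\boldsymbol\Phi\boldsymbol\Pi=\mathbf 0$ gives $\dot{\boldsymbol\Phi}\boldsymbol\Pi=\mathbf 0$. Hence, $\dot{\boldsymbol\Phi}=T\boldsymbol\Phi$ for a linear map $T$ on Hermitian matrices, that is,

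$$T(\mathbf a_m\mathbf a_m^H)=\dot{\mathbf a}_m\mathbf a_m^H+\mathbf a_m\dot{\mathbf a}_m^H .$$

The complex extension of $T$ satisfies (11), so $T(\mathbf X)=\mathbf G_1\mathbf X+\mathbf X\mathbf G_2$. Since $T$ preserves Hermitian matrices, averaging with the Hermitian transpose gives $T(\mathbf X)=\mathbf G\mathbf X+\mathbf X\mathbf G^H$, where $\mathbf G=(\mathbf G_1+\mathbf G_2^H)/2$.

The vector $\mathbf z_m=\dot{\mathbf a}_m-\mathbf G\mathbf a_m$ now satisfies $\mathbf z_m\mathbf a_m^H+\mathbf a_m\mathbf z_m^H=\mathbf 0$. It is therefore a purely imaginary multiple of $\mathbf a_m$. Thus, $\dot{\mathbf A}$ changes only the basis and the column phases, and $\dot{\boldsymbol\theta}=\mathbf 0$. ∎

For $K=2$, the threshold has a classical meaning. The null space determines the points $\mathbf a_m\mathbf a_m^H\in\mathbb R^4$ up to a linear map, and nine points are needed to locate the quadric $\det\mathbf X=0$ on which they lie.

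## V. ESTIMATORS

The null space is unknown, and loadings that miss it have a cost. We now show that it can be learned with a logarithmic total loss.

### A. Probing

To *probe* a vector $\mathbf w$ with $\|\mathbf w\|\le1$, apply the loadings $\kappa\mathbf w$ and $-\kappa\mathbf w$ in two subblocks of $N_s$ snapshots each. Any sequence of probes satisfies (2). From the two sample covariance matrices, form

$$\mathbf Z=(\hat{\mathbf R}_+-\hat{\mathbf R}_-)/(2\kappa).$$

A Gaussian snapshot with covariance $\mathbf R'$ satisfies $\mathrm E\|\mathbf y\mathbf y^H-\mathbf R'\|^2=(\operatorname{tr}\mathbf R')^2$. Therefore, given $\mathbf A$ and the past,

$$\mathrm E\,\mathbf Z=\boldsymbol\Phi_{\mathbf A}\mathbf w,\qquad \mathrm E\|\mathbf Z-\boldsymbol\Phi_{\mathbf A}\mathbf w\|^2\le\frac{(\operatorname{tr}\mathbf R)^2}{\kappa^2N_s}. \tag{12}$$

With $\boldsymbol\Delta=\mathbf R^{-1/2}(\boldsymbol\Phi_{\mathbf A}\mathbf w)\mathbf R^{-1/2}$, the cost of the probe is

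$$-N_s\log\det(\mathbf I-\kappa^2\boldsymbol\Delta^2)\le2c_2N_s\kappa^2\|\boldsymbol\Phi_{\mathbf A}\mathbf w\|_{\mathbf R}^2 . \tag{13}$$

Probing the $M$ coordinate vectors estimates $\boldsymbol\Phi_{\mathbf A}$ in open loop. On a compact set of admissible matrices $\mathbf A$ that is invariant under column phases, $\boldsymbol\theta$ is a Lipschitz function of $\boldsymbol\Phi_{\mathbf A}$. Take such a set with probability above $1-\eta/2$, and fit $\boldsymbol\Phi_{\mathbf A}$ over it by least squares. With $N_s=O(\epsilon^{-2})$, this scheme is $\epsilon$-accurate for the relative signatures, and

$$L=O(\epsilon^{-2})\qquad\text{for every }M>K. \tag{14}$$

### B. Null-Space Tracking Estimator

Let $M\ge(K+1)^2$. The true parameter is a root of

$$\mathbf F_{\mathbf A}(\boldsymbol\theta)=\boldsymbol\Phi_{\mathbf A}\boldsymbol\Pi(\boldsymbol\theta),$$

and probing the columns of $\boldsymbol\Pi(\boldsymbol\theta)$ measures this function without bias. Let $\mathbf H_{\mathbf A}$ be its derivative at $\boldsymbol\theta(\mathbf A)$.

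For regular $\mathbf A$, the map $\mathbf H_{\mathbf A}$ is injective. To see this, suppose that $\boldsymbol\Phi_{\mathbf A}\dot{\boldsymbol\Pi}=\mathbf 0$. Then $\dot{\boldsymbol\Pi}=\boldsymbol\Pi\dot{\boldsymbol\Pi}$, and symmetry gives $\dot{\boldsymbol\Pi}=\boldsymbol\Pi\dot{\boldsymbol\Pi}\boldsymbol\Pi$. Differentiating $\boldsymbol\Pi^2=\boldsymbol\Pi$ shows that the last matrix is zero.

The estimator uses a compact set $\mathcal B$ of regular matrices, invariant under column phases. Its other parameters are a step size $\alpha$, a radius $r$, a threshold $\tau\ge1$, and an initial length $N_0$. Put

$$J=\left\lceil\frac{\log(\tau/\epsilon^2)}{\log(1+\alpha)}\right\rceil,\qquad N_l=\lceil(1+\alpha)^l\rceil,\quad l=1,\dots,J .$$

- **Step 1:** Probe the coordinate vectors with $N_s=N_0$, obtaining an estimate $\mathbf Z_0$ of $\boldsymbol\Phi_{\mathbf A}$. Find $\bar{\mathbf A}\in\mathcal B$ minimizing $\|\mathbf Z_0-\boldsymbol\Phi_{\bar{\mathbf A}}\|$. Abort if the minimum exceeds $N_0^{-1/4}$.
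- **Step 2:** Put $\bar{\mathbf R}=\bar{\mathbf A}\bar{\mathbf A}^H+\sigma^2\mathbf I$ and $|\mathbf e|=\|\mathbf H_{\bar{\mathbf A}}\mathbf e\|_{\bar{\mathbf R}}$. Let $\mathbf W$ be the least squares left inverse of $\mathbf H_{\bar{\mathbf A}}$ for $\|\cdot\|_{\bar{\mathbf R}}$. Let $\mathcal D$ be the closed $|\cdot|$-ball of radius $r$ about $\boldsymbol\theta_1=\boldsymbol\theta(\bar{\mathbf A})$.
- **Step 3:** In stage $l$, probe the $M$ columns of $\boldsymbol\Pi(\boldsymbol\theta_l)$ with $N_s=N_l$, obtaining an estimate $\mathbf Z_l$ of $\mathbf F_{\mathbf A}(\boldsymbol\theta_l)$. Projecting in the norm $|\cdot|$, set
$$\boldsymbol\theta_{l+1}=\operatorname{proj}_{\mathcal D}(\boldsymbol\theta_l-\alpha\mathbf W\mathbf Z_l). \tag{15}$$
- **Step 4:** Abort if $\sum_{i=1}^lN_i\|\mathbf Z_i\|^2>\tau J$.
- **Step 5:** After Steps 3 and 4 have been performed for $l=1,\dots,J$, return $\hat{\boldsymbol\theta}=\boldsymbol\theta_{J+1}$.

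No loading is applied after an abort. Step 4 limits the loss when Step 1 has gone wrong.

*Theorem 2:* Let $M\ge(K+1)^2$ and $\delta>0$. The parameters can be chosen independently of $\epsilon$ so that, as $\epsilon\to0$,

$$L\le(1+\delta)\,d\log(1/\epsilon)+O(1) \tag{16}$$

and, with probability at least $1-\delta$, the estimator returns a regular $\hat{\boldsymbol\theta}$ with

$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta(\mathbf A)\|\le\epsilon,\qquad\|\boldsymbol\Phi_{\mathbf A}\boldsymbol\Pi(\hat{\boldsymbol\theta})\|\le c\epsilon . \tag{17}$$

The constant $c$ does not depend on $\epsilon$ or $\mathbf A$. The scheme uses $O(\epsilon^{-2})$ snapshots in $O(\log(1/\epsilon))$ subblocks.

The proof is given in the Appendix. Now let the scheme stay idle with probability $\eta-\delta$ and run this estimator otherwise. It is $\epsilon$-accurate, and letting $\delta\to0$ shows that

$$L\le(1-\eta+o(1))\,d\log(1/\epsilon) \tag{18}$$

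is achievable.

### C. Estimation of the Complete Signatures

Once the null space is known, only $K^2$ loading directions remain to be probed, however many users there are.

*Theorem 3:* Let $\mathbf A$ be Rayleigh. There is a constant $c=c(K,\sigma^2,\kappa,\eta)$ for which the following hold.

- For $\epsilon\le1$, some open-loop scheme is $\epsilon$-accurate for the complete signatures with $L\le cM\epsilon^{-2}$.
- If $M\ge(K+1)^2$ and $\epsilon$ is small enough (depending also on $M$), some closed-loop scheme is $\epsilon$-accurate for them with $L\le c\epsilon^{-2}$.

*Proof:* Probe orthonormal vectors $\mathbf w_1,\dots,\mathbf w_k$. Let $\hat{\boldsymbol\Phi}$ map each $\mathbf w_i$ to its measured value and vanish on their orthogonal complement. By (12), the measurement errors have total mean square at most $ckM^2/N_s$. By Markov's inequality, a length $N_s=\lceil ckM\epsilon^{-2}\rceil$ makes their norm at most $\epsilon\sqrt M/2$ with probability at least $1-\eta/2$.

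For every choice of the vectors,

$$\sum_i\|\boldsymbol\Phi_{\mathbf A}\mathbf w_i\|_{\mathbf R}^2\le\sum_m(\mathbf a_m^H\mathbf R^{-1}\mathbf a_m)^2\le\sum_m\big(\mathbf a_m^H(\mathbf A\mathbf A^H)^{-1}\mathbf a_m\big)^2 .$$

The quantities squared in the last sum are diagonal entries of a uniformly random rank-$K$ projector. They have the $\mathrm{Beta}(K,M-K)$ law, so the sum has mean $K(K+1)/(M+1)$. By (13), the probes lose at most $ck\epsilon^{-2}$.

Taking the $k=M$ coordinate vectors proves the first statement.

For the second, first apply Theorem 2 with $\delta=\eta/2$ and accuracy $\gamma\epsilon$. Choose the constant $\gamma$ so that (17) gives $\|\boldsymbol\Phi_{\mathbf A}\boldsymbol\Pi(\hat{\boldsymbol\theta})\|\le\epsilon\sqrt M/2$. Unless the estimator aborts, probe an orthonormal basis of the range of $\mathbf I-\boldsymbol\Pi(\hat{\boldsymbol\theta})$, for which $k=K^2$. The total error is at most $\epsilon\sqrt M$ with probability at least $1-\eta$. The first phase loses $O(\log(1/\epsilon))$, which is less than $\epsilon^{-2}$ for small $\epsilon$. ∎

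## VI. LOWER BOUNDS

The following bounds hold for all block lengths and for biased as well as unbiased estimators. We use the methods of Fano and Le Cam [14]. For any event $\mathcal E$, data processing gives

$$D(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2 . \tag{19}$$

Next, let $e(\mathbf A)$ be the failure probability given $\mathbf A$. If no estimate satisfies the accuracy condition for both $\mathbf A$ and $\mathbf A'$, Pinsker's inequality gives

$$e(\mathbf A)+e(\mathbf A')\ge1-\sqrt{D(P_{\mathbf A}\|P_{\mathbf A'})/2}. \tag{20}$$

*Theorem 4:* As $\epsilon\to0$, the following hold uniformly over schemes that are $\epsilon$-accurate for the relative signatures.

1. $L\ge(1-\eta-o(1))\,d\log(1/\epsilon)$.
2. If $K<M<(K+1)^2$, or if the scheme is open loop, then $L\ge c\epsilon^{-2}$.

*Proof of 1):* Let $P$ be the law of $(\mathbf A,\omega,\mathbf Y)$. Obtain $Q$ from it by replacing $P_{\mathbf A}$ with $Q_{\mathbf R}$. By (8), $L=D(P\|Q)$.

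Given $\delta>0$, choose $b$ so that the conditional density satisfies $p(\boldsymbol\theta\mid\mathbf R)\le b$ with probability at least $1-\delta$. Let $\mathcal E$ be the event that this holds and $\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le\epsilon$. Then $P(\mathcal E)\ge1-\eta-\delta$.

Under $Q$, the estimate is conditionally independent of $\boldsymbol\theta$ given $\mathbf R$, so $Q(\mathcal E)\le cb\epsilon^d$. Apply (19), and let $\epsilon\to0$ and then $\delta\to0$.

*Proof of 2):* Suppose first that $M<(K+1)^2$. The rank of $\mathrm d\boldsymbol\Pi$ is constant on an open set of full measure, and it is less than $d$ by Theorem 1. Also, $\mathbf A\mapsto(\mathbf R,\boldsymbol\theta)$ has a surjective differential. Near almost every $\mathbf A$, there is therefore a smooth vector field along which

$$\dot{\mathbf R}=\mathbf 0,\qquad\dot{\boldsymbol\Pi}=\mathbf 0,\qquad\|\dot{\boldsymbol\theta}\|=3 . \tag{21}$$

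Fix $0<\delta<1-2\eta$. Choose finitely many disjoint closed cubes of total probability at least $1-\delta$, each inside the domain of such a field. Use cutoff functions with disjoint supports, equal to one on the cubes, to combine these fields into one compactly supported field. Let $\mathbf A'$ be the image of $\mathbf A$ under its flow at time $\epsilon$.

The flow preserves $\mathbf R$ and $\boldsymbol\Pi$. For small $\epsilon$, it moves $\boldsymbol\theta$ by more than $2\epsilon$ on the cubes. Since $\mathbf A$ has a density, the law of $\mathbf A'$ tends to that of $\mathbf A$ in total variation. Averaging (20) gives

$$2\eta+o(1)\ge1-\delta-\sqrt{\mathrm E\,D(P_{\mathbf A}\|P_{\mathbf A'})/2}. \tag{22}$$

Thus, the mean divergence stays bounded away from zero.

On the other hand, equality of the null spaces implies

$$(\boldsymbol\Phi_{\mathbf A'}-\boldsymbol\Phi_{\mathbf A})\mathbf u=(\boldsymbol\Phi_{\mathbf A'}-\boldsymbol\Phi_{\mathbf A})\boldsymbol\Phi_{\mathbf A}^\dagger\boldsymbol\Phi_{\mathbf A}\mathbf u .$$

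The pseudoinverse is bounded on the support of the field, so this matrix has $\mathbf R$-norm at most $c\epsilon\|\boldsymbol\Phi_{\mathbf A}\mathbf u\|_{\mathbf R}$. By (7)–(9), the mean divergence is at most $c\epsilon^2L$. The claim follows.

For an open-loop scheme and any $M>K$, drop the middle condition in (21). Then (22) still holds, and (9) bounds the mean divergence by $c\epsilon^2\sum_n\mathrm E\|\mathbf u(n)\|^2$. The quadratic form $\mathbf u\mapsto\mathrm E\|\boldsymbol\Phi_{\mathbf A}\mathbf u\|_{\mathbf R}^2$ is positive definite, because $\boldsymbol\Phi_{\mathbf A}\mathbf u\ne\mathbf 0$ almost surely for each $\mathbf u\neq\mathbf 0$. As the loading is independent of $\mathbf A$, (7) and (8) give $\sum_n\mathrm E\|\mathbf u(n)\|^2\le cL$. ∎

Together with (14) and (18), this proves the first two rows of the table. The next result and Theorem 3 prove the last row.

*Theorem 5:* Let $\mathbf A$ be Rayleigh. There are $c,\epsilon_0>0$, depending only on $K$, $\kappa$, and $\eta$, with the following property. If $\epsilon\le\epsilon_0$ and a scheme is $\epsilon$-accurate for the complete signatures, then

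1. $L\ge c\epsilon^{-2}$;
2. $L\ge cM\epsilon^{-2}$, provided that the scheme is open loop and $M\ge9$.

*Proof of 1):* Let $\mathbf g$ be a unit principal eigenvector of $\mathbf R$, and put

$$\mathbf G=\mathbf I+(e^{j\phi}-1)\mathbf g\mathbf g^H,\qquad\mathbf A'=\mathbf G\mathbf A,\qquad s=|e^{j\phi}-1| .$$

The matrix $\mathbf G$ is unitary and commutes with $\mathbf R$. Given $\mathbf R$, the rows of $(\mathbf A\mathbf A^H)^{-1/2}\mathbf A$ form a uniformly random orthonormal system. Hence, $\mathbf A'$ is Rayleigh and has the same $\mathbf R$. Moreover,

$$\|(\boldsymbol\Phi_{\mathbf A'}-\boldsymbol\Phi_{\mathbf A})\mathbf u\|_{\mathbf R}\le2s\|\boldsymbol\Phi_{\mathbf A}\mathbf u\|_{\mathbf R},$$

so (7)–(9) give $\mathrm E\,D(P_{\mathbf A}\|P_{\mathbf A'})\le4(c_2/c_1)s^2L$.

Splitting each $\mathbf a_m$ along $\mathbf g$ and its orthogonal complement shows that $\|\boldsymbol\Phi_{\mathbf A'}-\boldsymbol\Phi_{\mathbf A}\|^2\ge2s^2Mh_M$, where

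$$h_M=\min_{\|\mathbf x\|=1}\frac1M\sum_m|\mathbf x^H\mathbf a_m|^2\big(\|\mathbf a_m\|^2-|\mathbf x^H\mathbf a_m|^2\big).$$

Almost surely, any $\mathbf x$ is parallel to at most one column and orthogonal to at most $K-1$ columns. Thus, $h_M>0$ for $M>K$. The law of large numbers for the fourth moments gives $h_M\to K-1$ as $M\to\infty$. For a fixed $0<\delta<1-2\eta$, there is therefore an $h>0$ with $\Pr\{h_M>h\}\ge1-\delta$ for all $M>K$.

Choose $s^2=2\epsilon^2/h$. When $h_M>h$, the two operators are more than $2\epsilon\sqrt M$ apart. Averaging (20) gives (22) without the $o(1)$ term, which proves the claim.

*Proof of 2):* Let $\mathbf B$ be Rayleigh, and let $t_1,\dots,t_{\lfloor M/2\rfloor}$ be independent random signs. Obtain $\mathbf A$ by rotating the $i$th pair of columns of $\mathbf B$ through the angle $t_i\phi$. For every $\phi$, the matrix $\mathbf A$ is Rayleigh and $\mathbf A\mathbf A^H=\mathbf B\mathbf B^H$. Put

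$$s=\sin2\phi,\qquad\mathbf E_i=\tfrac12(\mathbf b_{2i-1}\mathbf b_{2i}^H+\mathbf b_{2i}\mathbf b_{2i-1}^H).$$

The two matrices $\mathbf a_m\mathbf a_m^H$ of the $i$th pair differ from their averages over $t_i$ by $st_i\mathbf E_i$ and $-st_i\mathbf E_i$. Hence,

$$\mathbf R(n)=\tilde{\mathbf R}(n)+s\sum_it_i\big(u_{2i-1}(n)-u_{2i}(n)\big)\mathbf E_i, \tag{23}$$

where $\tilde{\mathbf R}(n)$ is the average over the signs. Define

$$V=\sum_{n,i}\mathrm E\big\{(u_{2i-1}(n)-u_{2i}(n))^2\|\mathbf E_i\|_{\mathbf R}^2\big\}.$$

Neither $V$ nor $L$ depends on $\phi$. The signs are independent of the loading, so cross terms in (23) average to zero. Taking $\phi=\pi/4$ and using (7) and (8), we obtain $L\ge c_1V$.

Now take $s=\lambda\epsilon$, with a constant $\lambda$ chosen below. Let $P$ be the joint law of $\mathbf B$, the signs, $\omega$, and $\mathbf Y$. Obtain $Q$ by generating the snapshots with covariances $\tilde{\mathbf R}(n)$ instead. By (7) and (23),

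$$D(P\|Q)\le c_2s^2V\le(c_2/c_1)\lambda^2\epsilon^2L . \tag{24}$$

Given $\mathbf B$, let $\hat t_i$ be the sign that brings $\mathbf a_{2i-1}\mathbf a_{2i-1}^H$ closest to its estimate. A wrong sign implies an error of at least $s\|\mathbf E_i\|$ in that estimate. Accuracy therefore implies the event

$$\mathcal E=\Big\{\sum_{i:\,\hat t_i\ne t_i}\|\mathbf E_i\|^2\le M/\lambda^2\Big\},$$

so $P(\mathcal E)\ge1/2$. Under $Q$, the indicators of wrong signs are independent fair bits, independent of $\mathbf B$. The Chernoff bound gives

$$Q(\mathcal E)\le e^{M/\lambda}\left(\frac{1+\mathrm E\,e^{-\lambda\|\mathbf E_1\|^2}}2\right)^{\lfloor M/2\rfloor}\le e^{-M/4}$$

for a large enough $\lambda=\lambda(K)$. Here, we used $\lfloor M/2\rfloor\ge4M/9$ and $(4/9)\log2>1/4$. By (19),

$$D(P\|Q)\ge M/8-\log2\ge M/24 .$$

Comparison with (24) completes the proof. ∎

## VII. CONCLUSIONS

We have found the optimal order of the sum-rate loss of power loading with Gaussian symbols and ideal feedback. For Rayleigh signatures with $M\ge(K+1)^2$, feedback improves on every open-loop scheme by a factor proportional to $M$ at high accuracy, and no larger order of improvement is possible. For the relative signatures, it reduces the loss from order $\epsilon^{-2}$ to $(1-\eta+o(1))d\log(1/\epsilon)$ exactly when $M\ge(K+1)^2$.

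The closed-loop results are asymptotic in $\epsilon$ for fixed $K$ and $M$. They require a channel that stays constant for order $\epsilon^{-2}$ snapshots. We have not bounded the accuracy at which the gains set in, nor treated quantized feedback or finite constellations.

## APPENDIX
## PROOF OF THEOREM 2

The parameters are chosen in the order $\alpha$, $\mathcal B$, $r$, $\tau$, $N_0$. Fix $0<\alpha<1/10$. By Theorem 1, we can choose $\mathcal B$ with $\Pr\{\mathbf A\notin\mathcal B\}\le\delta/3$. In this appendix, constants $c$ do not depend on $\tau$, $N_0$, $\epsilon$, $\mathbf A$, or $\bar{\mathbf A}$.

*1) Local estimates.* By compactness, the norms $|\cdot|$ are uniformly equivalent to the Euclidean norm. For small $r$, all the balls $\mathcal D$ lie in one compact set of regular parameters.

Write $\boldsymbol\theta_*=\boldsymbol\theta(\mathbf A)$. We claim that $r,r'>0$ can be chosen with the following property. If $\mathbf A,\bar{\mathbf A}\in\mathcal B$ and $\|\boldsymbol\Phi_{\mathbf A}-\boldsymbol\Phi_{\bar{\mathbf A}}\|\le r'$, then $\boldsymbol\theta_*\in\mathcal D$, and a stage run at any $\boldsymbol\theta=\boldsymbol\theta_*+\mathbf e\in\mathcal D$ satisfies

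$$|\mathbf W\mathbf F_{\mathbf A}(\boldsymbol\theta)-\mathbf e|\le\alpha|\mathbf e|, \tag{25}$$

$$\text{cost of the stage}\le(1+\alpha)\kappa^2N_s|\mathbf e|^2, \tag{26}$$

$$\mathrm E\,|\mathbf W(\mathbf Z-\mathbf F_{\mathbf A}(\boldsymbol\theta))|^2\le\frac{(1+\alpha)d}{2\kappa^2N_s}. \tag{27}$$

On $\mathcal B$, both $\boldsymbol\theta_*$ and $\mathbf R$ are uniformly continuous functions of $\boldsymbol\Phi_{\mathbf A}$. This gives $\boldsymbol\theta_*\in\mathcal D$ when $r'$ is small relative to $r$. Next,

$$\mathbf F_{\mathbf A}(\boldsymbol\theta)=\int_0^1\boldsymbol\Phi_{\mathbf A}\,\mathrm d\boldsymbol\Pi_{\boldsymbol\theta_*+t\mathbf e}[\mathbf e]\,\mathrm dt=\mathbf H_{\bar{\mathbf A}}\mathbf e+o(|\mathbf e|)$$

uniformly as $r,r'\to0$. This proves (25). It also proves (26), because the left side of (13) equals $N_s\kappa^2\|\boldsymbol\Delta\|^2(1+o(1))$ as $\boldsymbol\Delta\to\mathbf 0$.

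For (27), note that $\mathbf y^H\mathbf X\mathbf y$ has variance $\|\mathbf X\|^2$ when $\mathbf y\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and $\mathbf X$ is Hermitian. If all subblock covariances were $\bar{\mathbf R}$, the noise in $\mathbf Z$ would therefore be white for $\|\cdot\|_{\bar{\mathbf R}}$, with variance $1/(2\kappa^2N_s)$ per real dimension. The map $\mathbf H_{\bar{\mathbf A}}\mathbf W$ is an orthogonal projector of rank $d$, so the left side of (27) would equal $d/(2\kappa^2N_s)$. The noise covariance, multiplied by $N_s$, is a continuous function of the subblock covariances alone. These tend uniformly to $\bar{\mathbf R}$ as $r,r'\to0$, and (27) follows.

*2) Correct initialization.* Let $\mathcal G$ be the event that Step 1 does not abort, $\mathbf A\in\mathcal B$, and $\|\boldsymbol\Phi_{\mathbf A}-\boldsymbol\Phi_{\bar{\mathbf A}}\|\le r'$. Condition on $\mathbf A$ and on an outcome of Step 1 in $\mathcal G$. Consider the iteration without Step 4, which can only increase the cost.

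Put $m_l=\mathrm E|\boldsymbol\theta_l-\boldsymbol\theta_*|^2$. Projection onto $\mathcal D$ does not increase the distance to $\boldsymbol\theta_*$, and the noise has zero conditional mean. By (15), (25), and (27),

$$m_{l+1}\le(1-\alpha+\alpha^2)^2m_l+\frac{\alpha^2(1+\alpha)d}{2\kappa^2N_l}.$$

Hence, $x_l=\kappa^2(1+\alpha)^lm_l$ satisfies

$$x_{l+1}\le qx_l+\tfrac12\alpha^2(1+\alpha)^2d,\qquad q=(1+\alpha)(1-\alpha+\alpha^2)^2<1 .$$

Since $1-q=\alpha+O(\alpha^2)$,

$$x_l\le q^{l-1}x_1+\tfrac12\alpha d\,(1+O(\alpha)), \tag{28}$$

with an absolute constant in $O(\alpha)$. By (26), the expected cost of all stages is at most

$$(1+\alpha)\sum_{l=1}^J\big(1+(1+\alpha)^{-l}\big)x_l\le(1+O(\alpha))\,d\log(1/\epsilon)+O(1). \tag{29}$$

We take $\alpha$ small enough that the factor $1+O(\alpha)$ here is at most $1+\delta/2$.

Inequality (28) also gives $m_{J+1}\le c\epsilon^2/\tau$ and, with (12), $\mathrm E\{N_l\|\mathbf Z_l\|^2\}\le c$. By Markov's inequality, the probability that Step 4 aborts or that the final error exceeds $\epsilon$ is at most $c/\tau$. Choose $\tau$ to make this at most $\delta/3$. On $\mathcal G$, the second inequality in (17) follows from the first, because $\mathbf F_{\mathbf A}$ is uniformly Lipschitz on $\mathcal D$.

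*3) Incorrect initialization.* Let $\mathcal G'$ be the event that Step 1 does not abort but $\mathcal G$ fails. For every $\mathbf A$, (15) gives $\|\boldsymbol\theta_{l+1}-\boldsymbol\theta_l\|\le c\|\mathbf Z_l\|$. Thus,

$$\|\mathbf F_{\mathbf A}(\boldsymbol\theta_{l+1})\|\le c(1+\|\mathbf A\|^2)\|\mathbf Z_l\|+\|\mathbf Z_l-\mathbf F_{\mathbf A}(\boldsymbol\theta_l)\|. \tag{30}$$

Since $N_{l+1}\le2N_l$ and $\mathbf R\succeq\sigma^2\mathbf I$, the cost of stage $l+1$ is at most $cN_l$ times the square of (30).

Sum over those $l$ for which stage $l+1$ is performed. By Step 4, the terms $N_l\|\mathbf Z_l\|^2$ total at most $\tau J$. By (12), each noise term contributes at most $c(1+\|\mathbf A\|^4)$ in expectation. The first stage has bounded cost. The contribution of $\mathcal G'$ to the loss of the stages is therefore at most

$$c\tau J\;\mathrm E\{(1+\|\mathbf A\|^4)\mathbb 1_{\mathcal G'}\}. \tag{31}$$

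*4) Choice of $N_0$.* Let $N_0\to\infty$ with $\mathbf A$ fixed. If $\mathbf A\in\mathcal B$, then (12) gives $\Pr\{\mathcal G\mid\mathbf A\}\to1$. If $\mathbf A\notin\mathcal B$, compactness and phase invariance put $\boldsymbol\Phi_{\mathbf A}$ at a positive distance from $\{\boldsymbol\Phi_{\mathbf B}:\mathbf B\in\mathcal B\}$. Step 1 then aborts with probability tending to one.

In both cases, $\Pr\{\mathcal G'\mid\mathbf A\}\to0$. By dominated convergence, the expectation in (31) tends to zero. We can therefore fix $N_0$, independently of $\epsilon$, so that (31) is at most $(\delta/2)d\log(1/\epsilon)+O(1)$ and $\Pr\{\mathcal G\}\ge1-2\delta/3$.

Step 1 costs $O(1)$. Adding (29) and (31) proves (16), and the total failure probability is at most $\delta$. Finally, the scheme uses $2M(J+1)$ subblocks containing $2M\sum_{l=0}^JN_l=O(\epsilon^{-2})$ snapshots. ∎
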